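# Marginal Ranking Attains the Exact Limit of Variable Screening for Independent Predictors With Unrestricted Interactions

Claude

*Autonomous unpublished manuscript*

Methods that rank explanatory variables one at a time are usually justified by assuming that every influential variable has a marginal effect. We drop that assumption and ask how much can be gained by examining variables jointly. The $p$ variables are independent and identically distributed, and may be measured with error. The regression function has bounded fourth moment and a prescribed form in each variable separately: it lies in a given linear space, or is convex, or has bounded derivatives. Neither its sparsity nor the order of its interactions is restricted. For regular response models, and when $\log p$ grows faster than $(\log n)^2$, we show that the minimax gain is asymptotically nil. There is a sharp threshold of influence, above which a marginal ranking retains every variable and below which every screening method can fail. The threshold is the value of an information problem involving one variable only. For normal errors we determine which shape constraints, among cones with a compactness property, make it tend to zero. Its order is then $(n^{-1}\log p)^{1/6}$ under convexity and $(n^{-1}\log p)^{1/4}$ for natural cubic splines.

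**Key Words:** Convex regression; Errors in variables; Generalized correlation; Interaction; Minimax theory; Mutual information; Sure screening.

## 1. INTRODUCTION

Hall and Miller (2009) proposed ranking the components of a long explanatory vector by their generalized correlations with a response. They argued that influential variables can be found without building a predictive model, and that ranking remains useful when the variables are observed with error. Their Example 6 also exposed a difficulty: variables that act in combination can be overlooked. Screening theory commonly sets this difficulty aside by assuming that each influential variable has a sufficiently strong marginal effect.

Two questions remain. How influential can a discarded variable be? Would a method that examined variables jointly, at any computational cost, do better?

Suppose the response $Y$ depends on a $p$-vector $W$ through $g(W)$. Measure the influence of the $j$th component by its total effect $\tau_j$ (see Homma and Saltelli 1996), where

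$$\tau_j^2=E\big[\operatorname{var}\{g(W)\mid W_{-j}\}\big] \tag{1.1}$$

and $W_{-j}$ comprises the other components. This counts every interaction in which $W_j$ takes part. We take the components to be independent and identically distributed. Of $g$ we ask only that $Eg(W)^4\le1$ and that, as a function of any one variable, it belong to a class $\mathcal F$ of curves.

Now consider a much smaller problem, with a single explanatory variable and a curve drawn afresh from $\mathcal F$ for each observation. Let $\Omega(\iota)$ be the greatest influence the variable can have if its mutual information with the response is at most $\iota$. Our main result, Theorem 3, states that

$$\Omega(n^{-1}\log p) \tag{1.2}$$

is the exact limit of screening in the $p$-variable problem. A marginal ranking puts all variables whose influence exceeds $1+\delta$ times (1.2) in its first $n/\log n$ places, with probability tending to 1. Any method that keeps that many variables can be made to discard, with probability tending to 1, a variable whose influence is at least $1-\delta$ times (1.2). The theorem requires a regular response model and $\log p\gg(\log n)^2$. It covers linear spaces of curves, convex curves and smooth curves, with continuous or binary responses, and with or without errors in variables.

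In this setting, therefore, joint examination of variables does not improve even the minimax constant. What matters is the class $\mathcal F$. For normal errors, Theorem 1 identifies the shape constraints, among cones with a compactness property, under which $\Omega(\iota)\to0$ as $\iota\to0$. Theorem 2 gives rates. Theorem 4 shows that, when measurement errors are bounded, generalized correlation with $Y$ and $Y^2$ attains those rates, including for polynomially large $p$.

Section 2 gives motivating examples, and Section 3 describes the model and rankings. Section 4 evaluates $\Omega$, and Section 5 states the optimality results. Proofs are in the Appendix.

Screening under marginal signal conditions was developed by Fan and Lv (2008), Fan, Feng, and Song (2011), and Li, Zhong, and Zhu (2012), among others. Genovese et al. (2012) studied optimality of marginal regression in linear models. Using second moments to reveal interactions is an established idea. Andoni et al. (2014) used it to learn sparse polynomials, and Fan et al. (2016) to screen for pairwise interactions; see also Hermann and Holzmann (2021) on random coefficients. Comminges and Dalalyan (2012) showed that smoothness alone requires a sample size exponential in the number of relevant variables. Xu, Chen, and Lafferty (2016) avoided that cost under joint convexity. They allowed some dependence, but required sparsity and measured signal through an additive approximation.

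Our arguments also draw on coding theory for compound channels (Blackwell, Breiman, and Thomasian 1959), and on the principle that one additive decoding score serves a convex family of channels (Csiszár and Narayan 1995). Aksoylar, Atia, and Saligrama (2017) and Scarlett and Cevher (2017) applied coding arguments to joint recovery of a sparse support. Describing minimax behavior by a modulus follows Donoho and Liu (1991). The step particular to our problem is to show that a deterministic $g$, constrained in every variable, can imitate an arbitrary random curve.

## 2. MOTIVATING EXAMPLES

**Example 1** (A product). Let the $W_j$ be uniform on $[0,1]$, and let $Y=\prod_{j\le k}(W_j-\frac12)+\text{error}$, where $k\ge2$. No function of $W_1$ is correlated with $Y$. However, $E(Y^2\mid W_1)$ is a nonconstant quadratic, so the interaction leaves a marginal trace.

**Example 2** (A phase shift). If instead $Y=\cos\{2\pi(W_1+W_2)\}+\text{error}$, then $Y$ is independent of each $W_j$. A search over pairs would find both variables. Such a search does not help if $W_2$ is replaced by an unknown and sufficiently irregular function of many variables.

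**Example 3** (Convex curves). Let $P(V>v)=1/v$ for $v\ge1$, let $\xi$ be an independent random sign, and for $T>3/2$ put

$$f(t)=-\min\{T,\,V(1+\xi t/2)\},\qquad 0\le t\le1. \tag{2.1}$$

This random curve is convex and can be very steep. Nevertheless, for $3/2\le v<T$,

$$P\{-f(t)>v\}=E(1+\xi t/2)/v=1/v,$$

whatever the value of $t$. The steepest curves carry most of the influence, yet the tail that they produce does not vary with $t$.

## 3. METHODOLOGY

### 3.1 MODEL

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X$ is a measured version of $W$. The component pairs $(W_j,X_j)$, $1\le j\le p$, are independent and identically distributed. The law $\mu$ of $W_j$ has a density on $[0,1]$ that is bounded away from zero and infinity. The law of $X_j$ is $\nu$, and $X_j=W_j$ is allowed. Given $(W,X)$, the response has density $q_{g(W)}$ with respect to a probability measure $\lambda$, where $\{q_\theta:\theta\in\mathbb R\}$ is a given family.

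Let $\mathcal F$ be a Borel subset of $L^4(\mu)$ containing zero. Write $\mathcal G$ for the set of $g$ such that $Eg(W)^4\le1$ and, for each $j$, almost every section $t\mapsto g(t,w_{-j})$ lies in $\mathcal F$. Our lower bound treats three types of class:

- **(L)** A closed linear space containing the constants and a bounded nonconstant function.
- **(C)** All convex functions in $L^4(\mu)$, or all nonnegative ones.
- **(S)** All $f\in C^r[0,1]$ with $\sup|f^{(k)}|\le b_k$ for $0\le k\le r$, where each $b_k>0$.

### 3.2 THE SENSITIVITY FUNCTION

Let $\Pi$ be the set of laws $\pi$ of random curves $f\in\mathcal F$ with $E\|f\|_4^4\le1$. Draw $f$ from $\pi$, independently of $(W_1,X_1)$, and then draw $Y$ from $q_{f(W_1)}$. Write $I(\pi)$ for the mutual information between $X_1$ and $Y$, and define

$$\tau(\pi)^2=E_\pi\operatorname{var}_\mu(f),\qquad \Omega(\iota)=\sup\{\tau(\pi):\pi\in\Pi,\ I(\pi)\le\iota\}. \tag{3.1}$$

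The functional $\tau^2$ is linear in $\pi$ and $I$ is convex, so (3.1) is a convex optimization problem. It involves neither $n$ nor $p$. Mixing $\pi$ with the zero curve shows that

$$\Omega(c\iota)^2\ge c\,\Omega(\iota)^2,\qquad 0<c\le1. \tag{3.2}$$

For $g\in\mathcal G$, let $\pi_j$ be the law of $g(\cdot,W_{-j})$. Then $\pi_j\in\Pi$, $\tau(\pi_j)=\tau_j$, and $I(\pi_j)$ is the mutual information between $X_j$ and $Y$.

### 3.3 MARGINAL RANKINGS

Given a score function $\varphi$, rank the components by decreasing values of

$$\hat s_j=\sum_{i=1}^n\varphi(X_{ij},Y_i). \tag{3.3}$$

This takes $np$ evaluations of $\varphi$. The score that attains (1.2) comes from a minimax theorem. It depends on $\mathcal F$, on the response model and on the law of $(W_1,X_1)$.

An explicit alternative uses Hall and Miller's statistic. Let $\tilde Y_i$ be $Y_i$ truncated at $\pm(n/\log p)^{1/4}$, and rank by

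$$\hat\psi_j=\max_{a=1,2}\ \sup_k\ \frac{\widehat{\operatorname{cov}}\{k(X_j),\tilde Y^a\}}{[\widehat{\operatorname{var}}\{k(X_j)\}]^{1/2}}. \tag{3.4}$$

Here hats denote sample moments, and $k$ ranges over nonconstant polynomials of degree at most $D$. Write $\psi(\pi)$ for the population version, without truncation, in the one-variable model of Section 3.2.

## 4. PROPERTIES OF THE SENSITIVITY FUNCTION

The two theorems in this section assume that

$$Y=g(W)+\sigma\varepsilon,\qquad X_j=W_j+U_j, \tag{4.1}$$

where $\sigma>0$, $\varepsilon$ is standard normal, $U_j$ has all moments finite, and the errors are independent of one another and of $W$. The case $U_j=0$ is included.

Say that a linear space $\mathcal H$ *carries a sphere* if it contains a finite or infinite sequence $h_1,h_2,\dots$, not all constant, with $\sum_ah_a^2=1$ almost everywhere. The sine and cosine behind Example 2 are the basic instance.

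**Theorem 1.** *Assume (4.1). Let $\mathcal F$ be a closed convex cone in $L^4(\mu)$ that contains all constants, and suppose $\{f\in\mathcal F:\|f\|_4\le1\}$ is compact in $L^2(\mu)$. Then $\Omega(\iota)\to0$ as $\iota\to0$ if and only if $\mathcal F\cap(-\mathcal F)$ does not carry a sphere.*

The hypotheses hold for finite-dimensional spaces containing the constants. They also hold for the cone of functions whose $r$th distributional derivative is nonnegative, which includes the increasing ($r=1$) and convex ($r=2$) cases. For that cone, $\mathcal F\cap(-\mathcal F)$ consists of the polynomials of degree below $r$. These carry no sphere, because leading terms in a sum of squares cannot cancel.

For a finite-dimensional space $\mathcal F$, define

$$\omega(\epsilon)^2=\sup\Big\{\sum_a\operatorname{var}_\mu(h_a):\ h_a\in\mathcal F,\ Q=\sum_ah_a^2,\ \int Q\,d\mu\le1,\ \operatorname{var}_\mu(Q)\le\epsilon^2\Big\}. \tag{4.2}$$

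This is the value of a finite semidefinite program.

**Theorem 2.** *Assume (4.1), and let $\iota\to0$.*

*(i) For convex functions, $\Omega(\iota)\asymp\iota^{1/6}$. For nonnegative convex functions, $\Omega(\iota)\asymp\iota^{1/4}$.*

*(ii) For a finite-dimensional space of bounded functions of type (L), $\Omega(\iota)\asymp\omega(\iota^{1/2})$. With fixed knots, this is of order $\iota^{1/4}$ for natural cubic splines, and $\iota^{1/(4d)}$ for splines of degree $d\ge1$ without boundary conditions.*

Thus the natural boundary conditions, which Hall and Miller used in their numerical work, improve the exponent for cubic spline models from $1/12$ to $1/4$. Additive measurement error, even if normal, changes none of these exponents. The exponent $1/6$ comes from Example 3 and the fourth-moment bound.

**Example 2** (Continued from Section 2). Every class of type (S) contains the curves $b\cos(t+\Theta)$ for small $b>0$. Taking $\Theta$ uniform on $[0,2\pi]$ gives $I=0$. Hence $\Omega(0)>0$, whatever the response model.

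**Example 4** (Classification). Consider a logistic or probit response, with $\mathcal F=-\mathcal F$. Multiplying $f$ by a random sign preserves $\tau$ and makes $Y$ independent of $X_1$. Hence $\Omega$ is constant, even when $\mathcal F$ contains only linear functions.

## 5. THEORETICAL PROPERTIES

A *screening rule of size $m$* is any function of the data, possibly randomized, that returns a set $\hat S$ of at most $m$ indices. It may use every feature of the model except $g$. We let $p$ and $m$ depend on $n$, and refer to the following assumptions as (5.1):

(a) the model of Section 3.1 holds, with $\mathcal F$, the family $q_\theta$ and the law of $(W_1,X_1)$ not depending on $n$;

(b) for a constant $B$, $\int|q_\theta-q_{\theta'}|\,d\lambda\le B|\theta-\theta'|$ and $\int q_\theta^2\,d\lambda\le B(1+\theta^4)$;

(c) $(\log p)/(\log n)^2\to\infty$; and

(d) $m\,n^{-1}\log p\to\infty$ and $\log m=o(\log p)$.

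Condition (b) holds for logistic and probit responses. It also holds, with $\lambda$ the Cauchy law, for additive errors that have finite variance and a density of bounded variation. Given (c), condition (d) allows the customary sizes $m=n$ and $m=\lfloor n/\log n\rfloor$. Put $\iota_n=n^{-1}\log p$ and $\Omega_n=\Omega(\iota_n)$.

**Theorem 3.** *Assume (5.1), and fix $0<\delta<1$.*

*(i) There are scores $\varphi_n$ such that, with probability tending to 1 uniformly in $g\in\mathcal G$, every index with $\tau_j>(1+\delta)\Omega_n$ is among the first $m$ in the ranking (3.3).*

*(ii) Suppose $\mathcal F$ is of type (L), (C) or (S). For any screening rules of size $m$, there are $g_n\in\mathcal G$ and indices $j_n$ such that, for large $n$, $\tau_{j_n}\ge(1-\delta)\Omega_n$ and all other influences are at most $n^{-1}$, and yet $P(j_n\in\hat S)\to0$.*

Part (i) holds for every class $\mathcal F$ admitted in Section 3.1. Consequently, under (4.1), (5.1) and $\log p=o(n)$, Theorem 1 settles whether sure screening is possible for each cone that it covers. If there is no sphere, a marginal ranking retains all variables above any fixed level of influence. If there is a sphere, then $\mathcal F\cap(-\mathcal F)$ is of type (L), and every rule can miss a variable whose influence is bounded away from zero.

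The functions $g_n$ in part (ii) involve a large fixed power of $n$ background variables, each of negligible influence. If we give up the exact constant, then for finite-dimensional spaces about $(\log n)^2$ such variables suffice, and condition (c) can be relaxed.

**Theorem 4.** *Assume (4.1) with bounded $U_j$. Let $p\ge n$ and $\log p=o(n)$, and let $\mathcal F$ be one of the classes in Theorem 2.*

*(i) There are constants $D$ and $C$ such that, with probability tending to 1 uniformly in $g\in\mathcal G$, every index with $\tau_j>C\Omega_n$ is among the first $n/\log p$ in the ranking (3.4). For the convex classes, $D=2$ suffices.*

*(ii) Let $\mathcal F$ be finite-dimensional, and fix $0<\gamma<1$. There is $c>0$ with the following property for large $n$. For any rule of size $m\le p^\gamma$, some $g\in\mathcal G$, depending on at most $\lceil\log n\rceil^2+1$ variables, has an index $j$ with $\tau_j\ge c\,\Omega_n$ and $P(j\in\hat S)\le\frac12$.*

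Independence of the components is used in both the upper and the lower bounds. We make no claim for correlated designs.

## APPENDIX: PROOFS

Constants $c,C>0$ may change between appearances. They do not depend on $n$, $p$, $g$ or $\pi$. Let $P_\pi$ be the law of $(X_1,Y)$ in Section 3.2, and $P_\pi^0$ the product of its marginals. The corresponding expectations are $E_\pi$ and $E^0_\pi$.

### A.1 PROOF OF THEOREM 1

Squared Hellinger distance is at most Kullback–Leibler divergence. Hence, by the Cauchy–Schwarz inequality, any function $F$ of $(X_1,Y)$ satisfies

$$|E_\pi F-E^0_\pi F|^2\le2I(\pi)\,(E_\pi F^2+E^0_\pi F^2).$$

For $F=Y^ak(X_1)$, with $a=1,2$ and $k$ a fixed polynomial, the last factor is bounded uniformly in $\pi$. Therefore, for each fixed $D$,

$$\psi(\pi)\le CI(\pi)^{1/2}. \tag{A.1}$$

The map $k\mapsto Ek(\cdot+U_1)$ preserves degrees and leading coefficients, so it is a bijection on polynomials of degree at most $D$. Thus, for any such polynomial $u$ with $\int u\,d\mu=0$,

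$$\Big|E_\pi\int f^au\,d\mu\Big|\le C_u\,\psi(\pi),\qquad a=1,2. \tag{A.2}$$

Next, suppose $\pi$ is supported on a closed linear space $\mathcal H$. Let $(e_a)$ be an orthonormal basis of $L^2(\pi)$, and put $h_a=E_\pi(e_af)\in\mathcal H$. Parseval's identity gives

$$\sum_ah_a(t)^2=E_\pi f(t)^2,\qquad\sum_a\operatorname{var}_\mu(h_a)=\tau(\pi)^2. \tag{A.3}$$

Now take $\mathcal H=\mathcal F\cap(-\mathcal F)$. If $(h_a)$ is a sphere in $\mathcal H$, put $f=\frac12\sum_a\xi_ah_a$, with independent standard normal $\xi_a$. The series converges in fourth mean, and $f(t)$ is $N(0,\frac14)$ for almost every $t$. The law of $f$ belongs to $\Pi$ and has $I=0$ and $\tau>0$. So $\Omega(0)>0$.

Conversely, suppose $I(\pi^{(k)})\to0$ while $\tau(\pi^{(k)})\ge c$. The sets $\{f\in\mathcal F:\|f\|_4\le b\}$ are compact in $L^2(\mu)$ and have probability at least $1-b^{-4}$. A subsequence therefore converges weakly, as laws on $L^2(\mu)$, to some $\pi\in\Pi$.

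The functionals $\operatorname{var}_\mu(f)$, $\int fu\,d\mu$ and $\int f^2u\,d\mu$ are continuous on $L^2(\mu)$ and uniformly integrable. Hence $\tau(\pi)\ge c$. Also, by (A.1), (A.2) and the density of polynomials, $E_\pi f(t)$ and $E_\pi f(t)^2$ are constant almost everywhere.

Let $\mathcal F^*$ be the set of $u\in L^{4/3}(\mu)$ with $\int uf\,d\mu\ge0$ for all $f\in\mathcal F$. Each such $u$ annihilates constants. So $E_\pi\int uf\,d\mu=0$, whence $\int uf\,d\mu=0$ almost surely. By separability this holds simultaneously for all $u\in\mathcal F^*$. The Hahn–Banach theorem then gives $-f\in\mathcal F$ almost surely. Thus $\pi$ is supported on $\mathcal H$, and (A.3) supplies a sphere after rescaling. ∎

### A.2 PROOF OF THEOREM 2

*Upper bounds in (i).* Let $u$ be the monic quadratic orthogonal to linear functions in $L^2(\mu)$. Put

$$\Lambda(F)=\int Fu\,d\mu,\qquad \kappa(t)=\int(w-t)_+u(w)\,\mu(dw).$$

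For smooth $F$, Taylor's formula gives $\Lambda(F)=\int_0^1\kappa F''\,dt$. Both $\kappa$ and $\kappa'$ vanish at 0 and 1. Since $u$ has two simple zeros in $(0,1)$, the sign pattern of $\kappa''$ is $+,-,+$, and $\kappa''$ is bounded below by a positive constant near the endpoints. Hence $\kappa(t)\ge ct^2(1-t)^2$.

Hardy's inequality states that $\int_0^{1/2}\{f-f(\frac12)\}^2\le4\int_0^{1/2}t^2f'^2$. Using it and its reflection, we find that smooth nonnegative convex $f$ satisfy

$$\Lambda(f^2)\ge2\int_0^1\kappa f'^2\,dt\ge c\operatorname{var}_\mu(f). \tag{A.4}$$

By dilation and mollification, the outer inequality extends to all nonnegative convex $f\in L^4(\mu)$. With (A.2), it gives $\tau^2\le C\psi$ for that class.

For general convex $f$, put $c_f=\max(0,-\inf f)$. Convexity gives $c_f\le C\|f\|_4$ and $0\le\Lambda(f)\le C\|f\|_4$. Applying (A.4) to $f+c_f$,

$$c\operatorname{var}_\mu(f)\le\Lambda(f^2)+2c_f\Lambda(f)\le\Lambda(f^2)+C\|f\|_4^{4/3}\Lambda(f)^{2/3}.$$

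Take expectations, and use Hölder's inequality and (A.2), to obtain $\tau^2\le C(\psi+\psi^{2/3})$. Both upper bounds now follow from (A.1).

*Lower bounds in (i).* Let $f$ be the curve (2.1) with probability $\epsilon$, and zero otherwise. Then $E\|f\|_4^4\le C\epsilon T^3$, so we may take $T=c\epsilon^{-1/3}$. For small $\epsilon$,

$$\tau^2\ge c\epsilon\,E\{V^21(V\le2T/3)\}\ge c\epsilon^{2/3}.$$

By Example 3, the part of the law of $f(t)$ that varies with $t$ has mass at most $\epsilon$ and lies in $[-3/2,0]$. Let $\phi_\sigma$ be the error density. The conditional density of $Y$ given $W_1$ differs from the marginal density by at most $\epsilon\sup_{|\theta|\le3/2}\phi_\sigma(y-\theta)$. The marginal density is at least $\phi_\sigma(y)/2$.

Bounding information by chi-squared divergence, and noting that measurement error cannot increase it, gives $I\le C\epsilon^2$. By (3.2), $\Omega(\iota)\ge c\iota^{1/6}$. For the nonnegative class, take $f(t)=t$ with probability $\epsilon$ and zero otherwise. Then $\tau^2\asymp\epsilon$, and again $I\le C\epsilon^2$.

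*Part (ii).* The products of pairs of functions in $\mathcal F$ span a finite-dimensional space. For some $D$, its only elements uncorrelated with all polynomials of degree at most $D$ are constants. By (A.2) and equivalence of norms, $Q(t)=E_\pi f(t)^2$ has standard deviation at most $C\psi$. Thus (A.3) gives $\tau\le\omega(C\psi)$. Rescaling the $h_a$ shows that $\omega(C\epsilon)\le C^{1/2}\omega(\epsilon)$ for $C\ge1$, and the upper bound follows from (A.1).

Conversely, let $(h_a)$ be feasible in (4.2) with $\epsilon\le1$, and put $f=\frac12\sum_a\xi_ah_a$ as before. Its law is in $\Pi$. Given $W_1$, the response is $N\{0,\sigma^2+Q(W_1)/4\}$, so $I\le C\epsilon^2$. With (3.2), this proves the lower bound.

For splines of degree $d$, let $v=(h_a)$ be feasible. On each knot interval, $|v|^2-\int Q\,d\mu$ is a polynomial of degree at most $2d$ whose coefficients are $O(\epsilon)$. The polynomial extension of that piece of $v$ is therefore bounded on $|t|\le\epsilon^{-1/(2d)}$. Markov's inequality for polynomials, applied to each linear projection of $v$, gives $|v'|\le C\epsilon^{1/(2d)}$. Since $v$ is continuous, $\omega(\epsilon)\le C\epsilon^{1/(2d)}$.

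For the reverse bound we use the polynomial of Butterworth (1930). Let $H$ be monic, with zeros equal to those of $1+z^{2d}$ in the lower half-plane. Then $|H(t)|^2=1+t^{2d}$ for real $t$. Also $H'(0)\ne0$, because the reciprocals of the zeros all have positive imaginary part. Taking $h_1+\mathrm ih_2=2^{-1/2}H(\epsilon^{1/(2d)}t)$ gives $\omega(\epsilon)\ge c\epsilon^{1/(2d)}$.

For natural cubic splines, the coefficient of $t^6$ on each piece gives $|v'''|^2\le C\epsilon$. Since $v''(0)=0$, also $2|v'(0)|^2=Q''(0)\le C\epsilon$. Integration gives $|v'|\le C\epsilon^{1/2}$ throughout. The matching lower bound comes from linear functions. ∎

### A.3 TWO LEMMAS FOR THEOREM 3

Put $M=n^6$ and $\rho=dP_\pi/dP_\pi^0$.

**Lemma 1.** *Under (5.1)(b), for large $n$, all $\pi\in\Pi$ and all $0<\beta<1$,*

$$P_\pi(\rho>M)\le n^{-2},\qquad E_\pi\rho^{-\beta}\le1-\beta(1-\beta)M^{-\beta}I(\pi)+n^{-2},$$

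$$E_\pi(\log\rho)^2\le2(1+\log M)I(\pi)+n^{-2}.$$

*Proof.* Write $\rho=q(y\mid x)/q(y)$, with densities relative to $\lambda$, and set $\rho=1$ where $q(y)=0$. Jensen's inequality gives $E_\pi q(Y\mid X_1)\le2B$. Also $E_\pi\{1/q(Y)\}\le1$. Hence $E_\pi\rho^{1/2}\le(2B)^{1/2}$, and for large $n$,

$$E_\pi\big[\{1+(\log\rho)^2\}1(\rho>M)\big]\le n^{-2}. \tag{A.5}$$

Let $K(x)=x\log x-x+1$, so that $I(\pi)=E^0_\pi K(\rho)$. On $[0,M]$,

$$x^{1-\beta}\le1+(1-\beta)(x-1)-\beta(1-\beta)M^{-\beta}K(x),$$

$$x(\log x)^2\le2(1+\log M)K(x).$$

In each case the two sides and their first derivatives agree at 1, and the second derivatives are ordered. For $x>M$ use $x^{1-\beta}\le1+(1-\beta)(x-1)$ and $K(x)\le x\log x$. Integrate with respect to $P^0_\pi$ and apply (A.5). ∎

Let $h$ be bounded, with mean 0 and variance 1 under $\mu$, and put $Z=\ell^{-1/2}\sum_{l\le\ell}h(W_l)$. Call a function *multilinear* if it is affine in each $h(W_l)$ separately.

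**Lemma 2.** *For each smooth, compactly supported $\chi:\mathbb R\to\mathbb R$, there is a multilinear $F$ with*

$$\|F-\chi(Z)\|_8\le C\ell^{-1/6}\int(|\chi|+|\chi''|).$$

*Proof.* We use the product device of McLeish (1974). Define

$$\zeta_u=e^{-u^2/2}\prod_{l\le\ell}\{1+\mathrm iu\ell^{-1/2}h(W_l)\}.$$

For real $x$, $|\log(1+\mathrm ix)-\mathrm ix-x^2/2|\le|x|^3$. Hence $\zeta_u=\exp(\mathrm iuZ+d_u)$, where

$$|d_u|\le\tfrac12u^2\Big|\ell^{-1}\sum_lh(W_l)^2-1\Big|+C|u|^3\ell^{-1/2}.$$

Hoeffding's inequality and $|e^z-1|\le|z|e^{|z|}$ give

$$\|\zeta_u-e^{\mathrm iuZ}\|_8\le C(1+|u|^3)\ell^{-1/2},\qquad|u|\le\ell^{1/6}.$$

Write $\chi(z)=\int\hat\chi(u)e^{\mathrm iuz}du$, where $|\hat\chi(u)|\le(1+u^2)^{-1}\int(|\chi|+|\chi''|)$. Take $F$ to be the real part of $\int_{|u|\le\ell^{1/6}}\hat\chi(u)\zeta_u\,du$. The retained and the omitted frequencies each contribute an error of the stated order. ∎

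We also note that, by independence of the $X_j$, data processing and Jensen's inequality,

$$\sum_jI(\pi_j)\le I(X;Y)\le I(W;Y)\le E\log q_{g(W)}(Y)\le\log(2B). \tag{A.6}$$

In the same way, $I(\pi)\le\log(2B)$ for every $\pi\in\Pi$.

### A.4 PROOF OF THEOREM 3(i)

Let $\Pi_+=\{\pi\in\Pi:\tau(\pi)>(1+\delta)\Omega_n\}$. This set is convex, and we may assume it is nonempty. By (3.2), $I(\pi)\ge(1+2\delta)\iota_n$ on $\Pi_+$.

Let $\Phi_n$ be the set of scores with $|\varphi|\le\log M$ and $\int e^{\varphi(x,y)}\nu(dx)\le1$ for $\lambda$-almost every $y$. It is closed, bounded and convex in $L^2(\nu\otimes\lambda)$, and so is weakly compact. Put $\beta=\eta/\log M$, with $\eta>0$ so small that $(1-\beta)e^{-\eta}(1+2\delta)\ge1+3\delta/2$ for large $n$.

For $\pi\in\Pi_+$, define $\varphi$ by $e^\varphi=(1-n^{-2})\min(\rho,M)+n^{-2}$. Then $\varphi\in\Phi_n$, and

$$e^{-\beta\varphi}\le(1+2n^{-2})\{\rho^{-\beta}+1(\rho>M)\}.$$

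Lemma 1 therefore gives

$$E_\pi e^{-\beta\varphi}\le\exp\{-\beta(1+3\delta/2)\iota_n+4n^{-2}\}. \tag{A.7}$$

The minimax theorem of Fan (1953) permits exchange of a minimum over a compact convex set and a supremum over a convex set, if the function is convex and lower semicontinuous in the first argument and concave in the second. The left side of (A.7) is convex and weakly lower semicontinuous in $\varphi$, and affine in $\pi$. Hence a single $\varphi_n\in\Phi_n$ satisfies (A.7) for all $\pi\in\Pi_+$.

Use this score, and let $\mathcal A_j$ be the event $\hat s_j\ge(1+\delta)\log p$. If $\pi_j\in\Pi_+$, Markov's inequality gives

$$P(\mathcal A_j^c)\le2\exp(-\tfrac12\beta\delta\log p).$$

By (A.6) there are at most $Cn$ such indices. By (5.1)(c), all of their events $\mathcal A_j$ occur with probability tending to 1.

It remains to count the indices that pass the threshold. Under the $n$-fold product of $P^0_{\pi_j}$, the mean of $e^{\hat s_j}$ is at most 1, so $\mathcal A_j$ has probability at most $p^{-1-\delta}$. The variational inequality for Kullback–Leibler divergence, applied to $\delta(\log p)1(\mathcal A_j)$, gives

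$$\delta(\log p)P(\mathcal A_j)\le nI(\pi_j)+p^{-1}.$$

By (A.6), the expected number of indices that pass is at most $Cn/\log p=o(m)$. So at most $m$ pass, with probability tending to 1. All bounds are uniform in $g$. ∎

### A.5 PROOF OF THEOREM 3(ii)

The class contains a nonconstant curve with $\|f\|_4\le1$, so (3.2) gives $\Omega_n^2\ge c/n$. Put $\eta=\delta/3$. Choose a nearly optimal law in (3.1), and mix it with the zero curve, giving the latter weight $\eta$. The resulting law $\pi$ satisfies

$$I(\pi)\le(1-\eta)\iota_n,\qquad\tau(\pi)\ge(1-\eta)\Omega_n,\qquad E_\pi\|f\|_4^4\le1-\eta.$$

*Step 1: A function that selects a curve.* Put $N=n^3$ and $\ell=N^{24}$, so that $\ell=o(p)$. Define $Z$ as in Lemma 2, with $h\in\mathcal F$ in case (L) and $h$ linear otherwise. With $\Phi$ the standard normal distribution function, let

$$A_a=\Phi^{-1}\big([(a-1)/N+2N^{-2},\ a/N-2N^{-2}]\big),\qquad1\le a\le N.$$

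Choose smooth $\chi_a:\mathbb R\to[0,1]$, equal to 1 on $A_a$, supported within distance $N^{-2}$ of $A_a$, and satisfying $|\chi_a^{(k)}|\le C_kN^{2k}$. The supports are disjoint. By the Berry–Esseen theorem,

$$P\{\chi_a(Z)\ne0\}\le2/N,\qquad P\Big(Z\notin\bigcup_aA_a\Big)\le C/N. \tag{A.8}$$

Draw $f_1,\dots,f_N$ independently from $\pi$, and independently draw $J$ uniformly from $\{\ell+1,\dots,p\}$. These draws specify a prior. Put

$$g_0(W)=\sum_a\chi_a(Z)^2f_a(W_J).$$

*Step 2: Meeting the constraint in every variable.* In case (S), take $g=g_0$. A section in $W_J$ is a multiple of some $f_a$ by a number in $[0,1]$. A section in $W_l$, for $l\le\ell$, is bounded by $b_0$, and its $k$th derivative is $O\{(N^2\ell^{-1/2})^k\}$ for $k\ge1$. Both lie in $\mathcal F$ for large $n$.

In the other cases, Lemma 2 provides multilinear $F_a$ and $R_a$ with

$$\|F_a-\chi_a(Z)^2\|_8+\|R_a-\chi_a(Z)\|_8\le CN^{-2}.$$

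In case (L), take $g=\sum_aF_af_a(W_J)$. Its sections are linear combinations of the $f_a$, or of 1 and $h$.

In case (C), put $c_a=\max(0,-\inf f_a)\le C\|f_a\|_4$, and take

$$g=\sum_a\big[R_a^2\{f_a(W_J)+c_a\}-c_aF_a\big].$$

This is convex in $W_J$ because $R_a^2\ge0$. It is convex in $W_l$ because $R_a$ and $F_a$ are affine in that variable and $f_a+c_a\ge0$. For the nonnegative class, $c_a=0$ and $g\ge0$.

In all cases the remaining sections are constants in $\mathcal F$, and

$$\|g-g_0\|_4\le\Delta:=CN^{-2}\sum_a\|f_a\|_4,\qquad E\Delta\le C/N. \tag{A.9}$$

*Step 3: Moments and influences.* The prior mean of $\|g_0\|_4^4$ is at most $1-\eta$. By Markov's inequality, $\|g_0\|_4^4\le1-\eta/2$ with probability at least $\eta/2$. Next,

$$\tau_J(g_0)^2=\sum_aE\{\chi_a(Z)^4\}\operatorname{var}_\mu(f_a).$$

By (A.8), this has mean at least $(1-C/N)\tau(\pi)^2$ and standard deviation at most $2N^{-1/2}=o(\Omega_n^2)$. Also, $\Delta\le n^{-2}$ with probability tending to 1.

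For $l\le\ell$, the derivative bound on $\chi_a$ gives $\tau_l(g_0)\le CN^2\ell^{-1/2}\sum_a\|f_a\|_4\le\Delta$. Each $\tau_j$ is a seminorm dominated by the $L^2$ norm. Hence, for large $n$, there is an event $\mathcal E$ of prior probability at least $\eta/3$ on which $g\in\mathcal G$, $\tau_J(g)\ge(1-\delta)\Omega_n$, and all other influences are at most $n^{-1}$.

*Step 4: Reduction to the one-variable model.* For fixed $J$, let $\mathbb P_J$ be the law under which the pairs $(X_{iJ},Y_i)$ are independent draws from $P_\pi$, and all other $X_{ij}$ are independent draws from $\nu$. We claim that the law of the data, averaged over $f_1,\dots,f_N$, is within $O(n^{-1})$ of $\mathbb P_J$ in total variation.

By (5.1)(b) and (A.9), replacing $g$ by $g_0$ costs at most $Cn/N$. By (A.8), the $n$ sampled values of $Z$ lie in distinct intervals $A_a$, except with probability $O(n^2/N)$. On that event, and given all true and measured explanatory variables, the observations use $n$ independent curves with law $\pi$. This proves the claim.

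*Step 5: Failure of every rule.* Let $\mathbb P^0$ make all the $X_{ij}$ and $Y_i$ independent, with the same marginals. It does not depend on $J$, and

$$\log(d\mathbb P_J/d\mathbb P^0)=\sum_i\log\rho(X_{iJ},Y_i).$$

Under $\mathbb P_J$, this sum has mean at most $(1-\eta)\log p$. By Lemma 1, its variance is at most $C\log n\log p$. Chebyshev's inequality and a change of measure give

$$\mathbb P_J(J\in\hat S)\le o(1)+p^{1-\eta/2}\,\mathbb P^0(J\in\hat S).$$

Averaged over $J$, the last term is at most $p^{1-\eta/2}m/(p-\ell)$, which tends to zero.

By Step 4, the probability of retaining $J$, averaged over the prior, tends to zero. It still does so conditionally on $\mathcal E$, since $P(\mathcal E)\ge\eta/3$. Some realization in $\mathcal E$ therefore has the required properties. ∎

### A.6 PROOF OF THEOREM 4

Put $\epsilon=\iota_n^{1/2}$.

*Part (i).* For $a=1,2$, the fourth-moment bound gives $E|Y^a-\tilde Y^a|\le C\epsilon$. For each fixed polynomial $k$, the variable $\tilde Y^ak(X_j)$ is bounded by $C/\epsilon$ and has bounded variance. Apply Bernstein's inequality to these variables and to the entries of the polynomial Gram matrices. With probability tending to 1,

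$$\max_j|\hat\psi_j-\psi(\pi_j)|\le C_0\epsilon.$$

Standardized functions of different $X_j$ are orthonormal, so Bessel's inequality gives

$$\sum_j\psi(\pi_j)^2\le\operatorname{var}(Y)+\operatorname{var}(Y^2)\le C_1^2.$$

Thus at most $\epsilon^{-2}=n/\log p$ indices have $\psi(\pi_j)>C_1\epsilon$. Any index with $\psi(\pi_j)>(C_1+2C_0)\epsilon$ precedes all indices outside that set, and so is retained. For every other index, the bounds on $\tau$ in terms of $\psi$ in Section A.2, together with Theorem 2, give $\tau_j\le C\Omega_n$.

*Part (ii).* Put $r=\lceil\log n\rceil$, and divide the first $r^2$ indices into $r$ blocks of size $r$. Let $h\in\mathcal F$ have mean 0 and variance 1. Choosing one index from each block, and multiplying the corresponding $h(W_l)$, gives $r^r$ orthonormal products $\Psi_b$.

Take a finite feasible sequence $(h_a)$ in (4.2) with $\sum_a\operatorname{var}_\mu(h_a)\ge\omega(\epsilon)^2/2$. Let $J$ be uniform on the remaining indices, let the $\xi_{ab}$ be independent standard normal variables, and for a small constant $\alpha$ put

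$$g(W)=\alpha\,r^{-r/2}\sum_{a,b}\xi_{ab}\Psi_b(W)h_a(W_J).$$

All sections lie in $\mathcal F$. The kernel $G(w,w')=r^{-r}\sum_b\Psi_b(w)\Psi_b(w')$ factors over blocks. For independent $W$ and $W'$, and large $n$,

$$EG(W,W)^2\le(1+C/r)^r\le C,\qquad EG(W,W')^2=r^{-r}\le n^{-2}.$$

The prior mean of $Eg^4$ is thus at most $C\alpha^4$. Moreover, $\tau_J^2$ is an average of $r^r$ independent, identically distributed, nonnegative Gaussian quadratic forms, so its ratio to its mean tends to 1 in probability. For small $\alpha$, with prior probability at least $\frac12$, we have $g\in\mathcal G$ and $\tau_J\ge\alpha\,\omega(\epsilon)/2\ge c\,\Omega_n$.

Reveal the true explanatory vectors, which can only help the rule. Given these and $J$, the responses are jointly normal with mean zero and covariance matrix $\Gamma_J$, where

$$(\Gamma_J)_{ii'}=\alpha^2G(W_i,W_{i'})\sum_ah_a(W_{iJ})h_a(W_{i'J})+\sigma^21(i=i').$$

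Let $\Gamma_0$ be diagonal, with entries $\alpha^2G(W_i,W_i)\int Q\,d\mu+\sigma^2$. It does not depend on $J$. Both matrices have all eigenvalues at least $\sigma^2$. The Kullback–Leibler divergence between the two normal laws is therefore at most $\|\Gamma_J-\Gamma_0\|_F^2/(2\sigma^4)$, where $\|\cdot\|_F$ is the Frobenius norm. Its expectation is at most $C\alpha^4(n\epsilon^2+1)\le C\alpha^4\log p$.

Data processing, applied to the event $J\in\hat S$, now gives

$$P(J\in\hat S)\,\log\{(p-r^2)/m\}\le C\alpha^4\log p+\log2.$$

For small $\alpha$ and large $n$, this probability is at most $\frac14$. Conditioning on the prior event above completes the proof. ∎
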